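# The exact experimental cost of stability guarantees in data-driven linear control of high-order FIR systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven methods tune a controller without a model, but their stability guarantees usually come from an identified uncertainty set. We determine how much input energy such a guarantee requires. We consider single-input single-output finite impulse response (FIR) plants of order $n$, white Gaussian output noise of variance $\sigma^2$, and linear time-invariant controllers. A method must return a stabilizing controller with probability at least $1-\delta$ for every plant of order $n$. Its performance is assessed at a fixed plant, as $n\to\infty$ and $\delta\to0$.

With $r$ experiments, a prescribed controller with control sensitivity $Q$ requires asymptotically the energy $\sigma^2\|Q\|^2\,n\,(\sqrt{\ln_r n}+\sqrt{\ln(1/\delta)})^2$, where $\ln_r$ is the $r$-fold logarithm. If the controller order is free, the last factor becomes $\ln((\ln_r n)/\delta)$, and the best attainable model-reference cost is the value of a linear-quadratic problem. The lower bounds hold for all methods, direct or indirect. They are attained by explicit algorithms, which need a good nominal design to be efficient but not to be safe. In particular, for $\delta=1/\ln n$, one randomized experiment with energy of order $n\ln\ln n$ is enough, although every valid uncertainty set built from it has diverging $H_\infty$ radius.

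## I. Introduction

Virtual Reference Feedback Tuning (VRFT) [1] and related direct methods compute a controller from data without modelling the plant. By themselves they do not ensure closed-loop stability. One remedy is to test the controller before it is used [2], [3]. Another is to add an estimated small-gain constraint to the tuning problem [4]–[6].

D'Amico and Farina [7] separate the two tasks. They optimize performance by VRFT, and they impose stability over a Set Membership (SM) uncertainty set that contains the plant with a prescribed probability. Uncertainty sets with probabilistic guarantees are now also available for unbounded noise [8]. As its authors observe, the method of [7] is not fully direct, because identification returns for the sake of the guarantee. This raises two questions. How much data does a stability guarantee cost? And must the data be good enough to bound the model error?

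Partial answers are known. Without noise, stabilization can require less data than identification [9], [10]. Least-costly experiment design [11]–[13] computes the energy needed to make a given type of confidence region small enough, and finds it to grow with the model order. For FIR plants, robust synthesis succeeds with an amount of data linear in $n$ up to logarithmic factors [14]. Lower bounds for estimating the $H_\infty$ norm are given in [15], and they differ by a logarithm between passive and active experiments. Families of systems that are hard to stabilize are constructed in [16], [17], and decision-theoretic limits of data-driven control are studied in [18]. To our knowledge, none of these works gives the exact cost of a stability guarantee over all methods.

In this paper we compute that cost to leading order, for FIR plants, Gaussian noise and linear time-invariant (LTI) controllers. The true plant is fixed, while the order $n$ covered by the guarantee grows and the risk $\delta$ vanishes. The energy needed for a loop with control sensitivity $Q$ is $\sigma^2\|Q\|^2n\Lambda$, with $\Lambda$ as follows.

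| Experiments | Prescribed controller | Controller of free order, same performance |
|---|---|---|
| one | $(\sqrt{\ln n}+\sqrt{\ln(1/\delta)})^2$ | $\ln\ln n+\ln(1/\delta)$ |
| $r$ | $(\sqrt{\ln_r n}+\sqrt{\ln(1/\delta)})^2$ | $\ln_{r+1}n+\ln(1/\delta)$ |
| fully sequential | $\ln(1/\delta)$ | $\ln(1/\delta)$ |

In the last column, $Q$ is the control sensitivity of least norm that gives the required performance.

Thus no method, however direct, avoids a cost proportional to $n$. On the other hand, a bound on the model error is not necessary. From one experiment, such a bound requires energy of order $n\ln n$, whereas a controller with a guarantee can require only $n\ln\ln n$. The algorithms that attain these values start from a nominal design, whose accuracy affects their efficiency but not their guarantee.

Several ideas come from statistics. Testing at a single unknown point without a union bound is the intersection-union principle [19]. Spending later experiments on suspicious locations is distilled sensing [20], and iterated logarithms appear, up to constants, in best-arm identification with few rounds [21]. The lower bounds use truncated second moments [22] and the comparison of Gaussian experiments [23].

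Section II states the problem, and Section III develops the tools. Sections IV and V treat prescribed controllers and controllers of free order, respectively. Section VI concludes.

**Notation.** Transfer functions have real coefficients and are written in the delay variable $x=q^{-1}$. A rational function is *stable* if it has no pole in the closed unit disc $\mathbb D$. The mean of a function $\phi$ over $[-\pi,\pi]$ is $\langle\phi\rangle$. We write $\|F\|^2=\langle|F(e^{j\omega})|^2\rangle$, and $\|F\|_\infty$ for the peak gain. We set $\ln_0n=n$, $\ln_{t+1}n=\ln(\ln_tn)$ and $\ln_\infty n=0$. The symbols $c,c'$ denote positive constants that do not depend on $n$ or $\delta$ and may change from line to line.

## II. Problem statement

Consider the system
$$
y(k)=Pu(k)+d(k),\qquad P\in\mathcal S_n=\Big\{\sum_{i=1}^n\theta_ix^i:\ \theta\in\mathbb R^n\Big\}.
$$
A causal rational controller $C$, in negative feedback, stabilizes $P$ if and only if the control sensitivity $Q_{P,C}=C/(1+PC)$ is stable. Its model-reference cost is then
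$$
J_{MR}(P,C)=\|W(M-PQ_{P,C})\|^2 .
$$
Otherwise we set $J_{MR}=\infty$.

**Assumption 1.**
- The variables $d(k)$ are independent and $N(0,\sigma^2)$, and $\sigma>0$ and $n$ are known.
- The reference model $M$ and the weight $W\ne0$ are fixed and stable.
- Performance is assessed at a fixed FIR plant $P^o\neq0$.
- $n\to\infty$, and $\delta=\delta_n\to0$ at an arbitrary speed. □

A *method with $r$ experiments and energy $E$* performs $r$ experiments of bounded length, each starting from rest. Each input sequence is chosen before its experiment begins, from the earlier data and from internal random numbers. The sum of $u(k)^2$ over all experiments never exceeds $E$. At the end, the method returns a causal rational controller $\hat C$.

The number $r$ is fixed. The value $r=\infty$ denotes one long experiment in which every input sample may depend on all earlier data. This case includes closed-loop experiments, and also every finite $r$.

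A method is *safe* if
$$
\mathbb P_P\{\hat C\text{ does not stabilize }P\}\le\delta\qquad\text{for all }P\in\mathcal S_n. \tag{1}
$$
Declaring the design infeasible corresponds to returning $\hat C=0$. We write $\mathbb P_0$ and $\mathbb E_0$ when the plant is $P^o$, and
$$
a^2=\ln_rn,\qquad b^2=\ln(1/\delta).
$$
We say that an event *holds near $P^o$* if its probability tends to one uniformly over the plants $P\in\mathcal S_n$ with $\|P-P^o\|_\infty\le\rho$, for some $\rho>0$ independent of $n$.

Our objective is to find the least energy with which a safe method can

1. return a prescribed controller, for instance one tuned by VRFT;
2. attain a prescribed value of $J_{MR}$, with a controller of any order.

Without (1), the energy needed to learn a good controller for $P^o$ would not depend on $n$. The formulation therefore isolates the cost of the guarantee.

## III. Local tests with probabilistic guarantees, and their limits

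### A. Local estimates of the plant

Let $h(x)=\max\{1-|x|,1/n\}$. Cover $\mathbb D$ by discs with centres $x_0\in\mathbb D$ and radii $h(x_0)/4$, using $O(2^i)$ evenly spread discs on the ring where $h$ is of order $2^{-i}$. A *cell* is the intersection of one of these discs with $\mathbb D$. There are $O(n)$ cells. The $O(\sqrt n)$ cells that meet $\{|1-x^2|\le n^{-1/2}\}$ are called *exceptional*, and the others *regular*.

Fix a polynomial $F=\sum f_kx^k$ without zeros in $\mathbb D$, and let $\ell\to\infty$. The *main pulse* is the input $u(k)=\sigma\sqrt{n\ell}\,f_k$, whose energy is $\sigma^2n\ell\|F\|^2$. With $n'=n+\deg F$, define
$$
\hat P_0=\frac{\sum_{k=1}^{n'}y(k)x^k}{\sigma\sqrt{n\ell}\,F},\qquad
\xi=F(\hat P_0-P)=\frac{\sum_{k=1}^{n'}d(k)x^k}{\sigma\sqrt{n\ell}}.
$$

**Lemma 1.**

(a) Fix $\tau_0>0$. Uniformly over the regular cells and over $\tau\ge\tau_0$,
$$
\mathbb P\{\max_{\rm cell}|\xi|\ge\tau\}\le e^{-(1-o(1))\ell\tau^2}.
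$$

(b) Let $\mathcal A$ be a set of cells and $L\ge1$. There are an input of length $8n$ and energy at most $c|\mathcal A|L$, and an estimate $\hat P$, such that for every $P\in\mathcal S_n$ and every cell of $\mathcal A$,
$$
\mathbb P\{\max_{\rm cell}|F(\hat P-P)|>1/4\}\le e^{-2L}.
$$

*Proof.* Let $f$ be a centred complex Gaussian random function that is harmonic on a disc. Suppose that $\operatorname{Re}(e^{j\varphi}f(x))$ has variance at most $v/2$ for all $\varphi$ and $x$. For $0<\epsilon<1$, the function $\exp((1-\epsilon)|f|^2/v)$ is subharmonic and has expectation at most $1/\epsilon$. Its maximum on the concentric disc of half the radius is at most four times its mean on the whole disc. Hence, on the smaller disc,
$$
\mathbb P\{\max|f|\ge\tau\}\le(4/\epsilon)\,e^{-(1-\epsilon)\tau^2/v}. \tag{2}
$$

(a) For small $\epsilon$, cover the cell by $O(\epsilon^{-2})$ discs with centres $x_1$ in the cell and radii $\epsilon h(x_1)$. On the doubled discs, $|x|\le1+2\epsilon/n$ and $|1-x^2|\ge n^{-1/2}/2$. For large $n$, the variance of $\operatorname{Re}(e^{j\varphi}\xi(x))$ is there at most
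$$
\frac1{2n\ell}\Big(\sum_{k=1}^{n'}|x|^{2k}+\Big|\sum_{k=1}^{n'}x^{2k}\Big|\Big)\le\frac{1+c\epsilon}{2\ell}.
$$
Apply (2) to each disc. The claim follows because $\ell\to\infty$ and $\epsilon$ is arbitrary.

(b) Let $x_i=e^{-2\pi ji/(4n)}$, with $i$ taken modulo $4n$. Write $x^{[k]}=x^k$ for $k\ge0$ and $x^{[k]}=\bar x^{|k|}$ for $k<0$. The de la Vallée Poussin kernels
$$
\psi_i(x)=\frac1{4n}\sum_{|k|<2n}\min\{1,2-|k|/n\}\,x^{[k]}x_i^{-k}
$$
are harmonic and satisfy $P(x)=\sum_i\psi_i(x)P(x_i)$ for all $P\in\mathcal S_n$.

For $|x|\le1+1/n$, the sequence $\min\{1,2-|k|/n\}|x|^{|k|}$, extended by zero, has sum at most $c/h(x)$. Its second differences have absolute sum at most $ch(x)$. Summing by parts twice, we find that on the doubled disc of a cell with centre $x_0$,
$$
|\psi_i(x)|\le\bar\psi_i(x_0):=\frac cn\,\frac{h(x_0)}{h(x_0)^2+|x_0-x_i|^2},\qquad \sum_i\bar\psi_i(x_0)\le c .
$$

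Put $e_i=c_1L\sum_{x_0}(\bar\psi_i(x_0)+\bar\psi_{-i}(x_0))$, where the sum runs over the centres of the cells in $\mathcal A$. Apply two periods of the real signal whose unitary discrete Fourier transform is $(\sqrt{e_i})$. Its energy is $2\sum e_i\le cc_1|\mathcal A|L$.

The transform of the second period of the output is $Y_i=\sqrt{e_i}P(x_i)+D_i$, where $\mathbb E D_i\bar D_l$ equals $\sigma^2$ if $i=l$ and zero otherwise. The estimate $\hat P=\sum_i\psi_iY_i/\sqrt{e_i}$ is unbiased. On the doubled discs its variance is $\sigma^2\sum|\psi_i|^2/e_i\le c/(c_1L)$. For a large constant $c_1$, inequality (2) gives the claim. ∎

### B. Screening the possible locations of instability

Where SM identification discards parameter vectors, we discard cells.

A *margin* is a function $\mu(v,x)$ that, for each $x\in\mathbb D$, is either identically $+\infty$ or Lipschitz in $v\in\mathbb C$ with constant $|F(x)|$. A cell is *bad* if $\mu(P(x),x)\le0$ at one of its points. The plant is *clear* if $\mu(P(x),x)\ge3/4$ on $\mathbb D$.

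To *probe* $\mathcal A$ at level $L$ means to run the experiment of Lemma 1(b) and to retain the cells in which $\mu(\hat P(x),x)\le1/4$ at some point. A bad cell is lost with probability at most $e^{-2L}$. If the plant is clear, each cell is retained with probability at most $e^{-2L}$.

> **Algorithm 1** Screening
>
> 1. Start after the first experiment, with $t=1$, a set of cells $\mathcal A_1$ and a level $L_1$.
> 2. While $t<r$ and $L_t<2\ln n$: set $L_{t+1}=e^{L_t}$, probe $\mathcal A_t$ at level $L_{t+1}$, let $\mathcal A_{t+1}$ be the retained cells, and increase $t$.
> 3. The screening *passes* if the last set is empty. It stops and fails if a probe would exceed the energy budget.

**Proposition 1.** Suppose that $L_1-a^2\to\infty$, that $e^{L_1}\ge b^2$, and that the energy available to Algorithm 1, divided by $n$, tends to infinity.

(i) If $\mathcal A_1$ contains a bad cell, the screening passes with conditional probability at most $2\delta^2$.

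(ii) If the plant is clear and each cell lies in $\mathcal A_1$ with probability at most $e^{-L_1}$, the screening passes with probability tending to one, uniformly over such plants.

*Proof.* (i) The bad cell is lost with probability at most $\sum_{t\ge2}e^{-2L_t}\le2e^{-2L_2}\le2\delta^2$.

(ii) We have $\mathbb E|\mathcal A_1|\le cne^{-L_1}$, and $\mathbb E|\mathcal A_t|\le cne^{-2L_t}$ for $t\ge2$. The expected energy is therefore at most $cn(1+\sum_{t\ge2}e^{-L_t})\le cn$. By Markov's inequality, the budget suffices with probability tending to one. At the last step $L_t-\ln n\to\infty$, so the expected size of the last set tends to zero. ∎

### C. Hidden resonances

We now prepare the lower bounds. Consider a method with energy $\kappa\sigma^2n\Lambda$, where $\kappa$ is fixed and $\Lambda\to\infty$.

Fix a small $\eta>0$. Choose a smooth function $w\ge0$ with compact support in $(0,1)$, $\int w=1$ and $\int w^2\le1+\eta$. Define
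$$
K(x)=\frac1n\sum_{k=1}^nw(k/n)x^k,\qquad B_{\omega,\zeta}(x)=\zeta K(xe^{-j\omega})+\bar\zeta K(xe^{j\omega}).
$$
The *resonance* $B_{\omega,\zeta}$ belongs to $\mathcal S_n$. We take $\omega$ in $I_n=[n^{-1/2},\pi-n^{-1/2}]$, and $|\zeta|\le R$ with $R$ fixed. Two summations by parts give
$$
|K(x)|\le c(1+n|1-x|)^{-2},\qquad x\in\mathbb D. \tag{3}
$$
Let $\hat w(s)=\int w(t)e^{-st}dt$. Then $e^{-\eta}\le\hat w(\eta)\le1$, and $\hat w(s)\to0$ as $s\to+\infty$. By Riemann sums and (3),
$$
B_{\omega,\zeta}(e^{j\omega-s/n})=\zeta\hat w(s)+o(1), \tag{4}
$$
uniformly in $\omega$, $\zeta$ and $|s-\eta|\le\eta/2$.

A *grid* is a set $\{\omega_i\}=I_n\cap(\vartheta+\mathbb Z)A/n$, where $A$ is a large constant and $\vartheta\in[0,1)$ is the offset. Let $S(\theta)$ be the sum of $|K(e^{j(\theta\mp\omega_i)})|$ over all $i$ and both signs. By (3),
$$
|K(e^{j(\theta\mp\omega_i)})|\,S(\theta)\le\mathcal K(\theta\mp\omega_i),
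$$
where $\mathcal K$ is the periodic function given on $[-\pi,\pi]$ by
$$
\mathcal K(\theta)=|K(e^{j\theta})|\big(|K(e^{j\theta})|+cA^{-2}+c\,\mathbf 1\{|\theta|>A/(2n)\}\big),
$$
and $c$ does not depend on $A$. Again by (3), we can take $A$ so large that $\langle\mathcal K\rangle\le(1+2\eta)/n$ for large $n$.

Let $u_t$ be the input of experiment $t$ and $U_t$ its transform. Define the *precision* by
$$
\lambda_t(\omega)=\sigma^{-2}\langle|U_t|^2\,\mathcal K(\cdot-\omega)\rangle,\qquad\lambda=\sum_t\lambda_t.
$$
These functions are even and do not depend on the offset. They satisfy
$$
\langle\lambda\rangle\le(1+2\eta)\kappa\Lambda,\qquad\sum_i\lambda(\omega_i)\le cn\Lambda. \tag{5}
$$
By Parseval's identity and the Cauchy–Schwarz inequality, the output energy produced by resonances on a grid obeys
$$
\frac1{2\sigma^2}\sum_k\Big(\sum_iB_{\omega_i,\zeta_i}u_t(k)\Big)^2\le\sum_i\lambda_t(\omega_i)|\zeta_i|^2. \tag{6}
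$$

**Proposition 2.** Let $r\le\infty$, let the method be safe, and suppose that $\Lambda/b^2\to1$. Draw $(\omega,\zeta)$ independently of the experiments, with $\omega$ uniform on $I_n$ and $|\zeta|\le R$. Let $\mathcal F$ be the event that $\hat C$ does not stabilize $P^o+B_{\omega,\zeta}$ and that $\lambda(\omega)|\zeta|^2\le(1-\eta)\Lambda$. Then $\mathbb P_0(\mathcal F)\to0$.

*Proof.* Put $z=B_{\omega,\zeta}u$. Under $\mathbb P_0$, the log-likelihood ratio of $P^o+B_{\omega,\zeta}$ against $P^o$ is
$$
\sigma^{-2}\sum z(k)d(k)-(2\sigma^2)^{-1}\sum z(k)^2 .
$$
The first term is a martingale sum, whose mean square is $O(\Lambda)$ by (5) and (6). On $\mathcal F$, the subtracted term is at most $(1-\eta)\Lambda$. Averaging (1) over $(\omega,\zeta)$ therefore gives
$$
e^{-b^2}=\delta\ge e^{-(1-\eta/2)\Lambda}(\mathbb P_0(\mathcal F)-o(1)),
$$
and the claim follows. ∎

For finite $r$, the grid points can be treated as independent *channels*. Suppose that experiment $t$ reveals
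$$
X_{i,t}=\sqrt{\lambda_t(\omega_i)}\,\zeta_i+g_{i,t},
$$
where the $g_{i,t}$ are independent circular Gaussian variables with $\mathbb E|g_{i,t}|^2=1$. By (6), the output due to the resonances equals $\sqrt2\sigma\,T(\sqrt{\lambda_t(\omega_i)}\zeta_i)_i$ for a known real-linear contraction $T$. We can thus simulate the output of the plant $P^o+\sum_iB_{\omega_i,\zeta_i}$ exactly: we take $P^ou_t+\sqrt2\sigma\,T(X_{i,t})_i$ and add independent Gaussian noise with covariance $\sigma^2(I-TT^{\mathsf T})$. Hence every method can be run in the channel model, with the same law for $\hat C$.

Keep any $m\ge c'n$ of the channels. Let each be *occupied* independently with probability $p=\nu/m$, where $1\le\nu\le\ln n$. An occupied channel draws amplitudes $\zeta_{i,1},\dots,\zeta_{i,r}$, one for each experiment and of modulus at most $R$, from a law that may depend on $i$. The other channels have amplitude zero. The likelihood ratio of channel $i$ after $t$ experiments is
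$$
Z_{i,t}=\mathbb E_\zeta\prod_{s\le t}\exp\Big(2\sqrt{\lambda_s(\omega_i)}\operatorname{Re}(\bar\zeta_{i,s}X_{i,s})-\lambda_s(\omega_i)|\zeta_{i,s}|^2\Big). \tag{7}
$$
The likelihood ratio of the whole mixture is $Z=\prod_i(1-p+pZ_{i,r})$, and the channels are independent under the posterior. This remains true for adaptive inputs, since these are functions of past observations.

**Proposition 3.** Let either $t=0$, or $t=1$ and $\nu=1$. Let $\beta\ge1$ satisfy $\nu\beta\Lambda=o(\ln_{r-t}n)$. Suppose that, under the mixture, all occupied channels have $Z_{i,t}\le\beta$ with probability tending to one. Then $Z\to1$ in $\mathbb P_0$-probability.

*Proof.* We first show that, if $t<r$, the hypotheses on $\beta$ pass from $t$ to $t+1$. A channel with $Z_{i,t}\le\beta$ has posterior probability at most $2p\beta$ of being occupied. By (5), the expected total precision that experiment $t+1$ gives to occupied channels of this kind is at most $c\nu\beta\Lambda$. The expected sum of their $|X_{i,t+1}|^2$ is then at most $cR^2\nu\beta\Lambda+\nu=o(\ln_{r-t}n)$.

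By (7), $Z_{i,t+1}\le Z_{i,t}\exp|X_{i,t+1}|^2$. Markov's inequality shows that, with probability tending to one, all occupied channels satisfy $Z_{i,t+1}\le\beta'$ for a deterministic $\beta'=\beta\exp(o(\ln_{r-t}n))$. Moreover, $\nu^2\beta'\Lambda=(\ln_{r-t-1}n)^{o(1)}$.

We may therefore assume that $t=r$ and $\nu^2\beta=o(n)$. Put
$$
\tilde Z=\prod_i\big(1-p+pZ_{i,r}\mathbf 1\{Z_{i,r}\le\beta\}\big)\le Z .
$$
Its mean under $\mathbb P_0$ is the mixture probability that all occupied channels have $Z_{i,r}\le\beta$, which tends to one. Expand $\tilde Z^2$ over two independent sets $\mathcal O,\mathcal O'$ of occupied channels. Since $\mathbb E_0\prod_{i\in\mathcal O\cup\mathcal O'}Z_{i,r}=1$,
$$
\mathbb E_0\tilde Z^2\le\mathbb E\,\beta^{|\mathcal O\cap\mathcal O'|}\le e^{\nu^2\beta/m}\to1 .
$$
Thus $\tilde Z\to1$ in mean square. Finally, $Z\ge\tilde Z$ and $\mathbb E_0(Z-\tilde Z)\to0$. ∎

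## IV. The cost of stability guarantees: prescribed controller

### A. The energy threshold

In this section $\Lambda=(a+b)^2$.

**Theorem 1.** Let Assumption 1 hold, let $1\le r\le\infty$, and let the energy be
$$
E=\kappa\,\sigma^2n\big(\sqrt{\ln_rn}+\sqrt{\ln(1/\delta)}\big)^2,\qquad\kappa>0 .
$$
Let $C\neq0$ stabilize $P^o$, and put $Q=Q_{P^o,C}$.

(i) If $\kappa>\|Q\|^2$, there is a method, safe for large $n$, for which $\hat C=C$ holds near $P^o$.

(ii) If $\kappa<\|Q\|^2$, there is $\rho>0$ such that every sequence of safe methods satisfies
$$
\mathbb P_0\{\hat C\text{ stabilizes }P^o\text{ and }\|Q_{P^o,\hat C}-Q\|_\infty\le\rho\}\to0. \qquad\square
$$

We add three comments.

First, by a finite covering, (ii) excludes every family of stabilizing controllers whose control sensitivities form a compact set in $H_\infty$ and satisfy $\|Q\|^2>\kappa$. It therefore applies when the parameters of a fixed structure, such as a PID, are tuned from the same data.

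Secondly, the constant $\sigma^2\|Q\|^2$ is the variance that the noise will induce in the control signal once the loop is closed.

Thirdly, the method of [7] performs two experiments with the same input, which counts here as $r=1$. Choosing the second input from the first output replaces $\ln n$ by $\ln\ln n$.

The theorem also limits what can be identified.

**Corollary 1.** Let Assumption 1 hold, with $r=1$ and $E=o(n\ln n)$. Let $\Theta$ be a data-dependent set that contains the plant with probability at least $1-\delta$, for every plant in $\mathcal S_n$. Then $\sup_{P\in\Theta}\|P-P^o\|_\infty\to\infty$ in $\mathbb P_0$-probability.

*Proof.* Fix $\varrho>0$, and let $C$ be the controller with $Q_{P^o,C}=1/(2\varrho)$. By the small-gain theorem, it stabilizes all stable plants within distance $\varrho$ of $P^o$. Return $C$ if $\Theta$ lies in this ball, and return $0$ otherwise. This method is safe, so by Theorem 1(ii) it returns $C$ with vanishing probability. ∎

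### B. The algorithm

Let $\kappa>\|Q\|^2$. By the theorems of Weierstrass and Fejér–Riesz, there is a polynomial $F$ without zeros in $\mathbb D$ such that $\|F\|^2<\kappa$ and $|F|\ge|Q|$ on the unit circle. By the maximum principle, $|F|\ge|Q|$ on $\mathbb D$. Choose $\eta\in(0,1/4)$ and $\ell$ such that
$$
\|F\|^2<(1-2\eta)^2\kappa,\qquad\ell=\Lambda/(1-2\eta)^2. \tag{8}
$$
The main pulse then leaves a fixed fraction of the budget unused. We take the margin
$$
\mu(v,x)=|F(x)|\,|v+1/C(x)| .
$$
Note that $F(\hat P_0+1/C)$ is proportional to the transform of $y+C^{-1}u$, the fictitious reference of [24].

> **Algorithm 2** Stability guarantee for a prescribed controller
>
> 1. In the first experiment, apply the main pulse, let the plant return to rest, and probe the exceptional cells at level $\ell$.
> 2. Let $\mathcal A_1$ consist of the retained exceptional cells and of the regular cells in which $\mu(\hat P_0(x),x)\le b/\sqrt\ell+\eta$ at some point.
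> 3. Run Algorithm 1 with $L_1=a^2+\eta^2\ell/8$.
> 4. Return $C$ if the screening passes, and $0$ otherwise.

### C. Proof of Theorem 1

*Part (i).* The exceptional cells cost $O(\sqrt n\,\ell)=o(n\Lambda)$, so the standing hypotheses of Proposition 1 hold for large $n$.

Suppose that $C$ does not stabilize $P$. Then $P+1/C$ vanishes at a point of $\mathbb D$, which does not depend on the data. Fix a cell containing that point. This cell is bad. If it is exceptional, it is missing from $\mathcal A_1$ with probability at most $e^{-2\ell}\le\delta^2$. If it is regular, Lemma 1(a) bounds this probability by
$$
\exp\big(-(1-o(1))(b+\eta\sqrt\ell)^2\big)=o(\delta).
$$
By Proposition 1(i), the method is safe for large $n$.

Now let $\|F(P-P^o)\|_\infty\le\eta/2$. Since $\mu(P^o(x),x)=|F/Q|\ge1$, we have $\mu(P(x),x)\ge1-\eta/2$, and the plant is clear. As $(a+b)/\sqrt\ell=1-2\eta$, a regular cell enters $\mathcal A_1$ only if $|\xi|\ge a/\sqrt\ell+\eta/2$ at one of its points. By Lemma 1(a), this has probability at most $e^{-L_1}$ for large $n$. An exceptional cell enters with probability at most $e^{-2\ell}\le e^{-L_1}$. Proposition 1(ii) gives the claim.

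*Part (ii).* We use the construction of Section III-C. On $\Omega=\{\omega\in I_n:|Q(e^{j\omega})|\ge\eta\}$, put
$$
\zeta(\omega)=-1/\big(Q(e^{j\omega})\hat w(\eta)\big),
$$
and put $\zeta(\omega)=0$ elsewhere. Let $\mathcal E$ be the event in the statement, and $\hat Q=Q_{P^o,\hat C}$. On $\mathcal E$, for $\omega\in\Omega$, (4) gives
$$
(1+\hat QB_{\omega,\zeta(\omega)})(e^{j\omega-s/n})=1-\hat w(s)/\hat w(\eta)+O(\rho)+o(1).
$$
The leading term has an isolated zero at $s=\eta$. By Rouché's theorem, for small $\rho$ and large $n$, the function $1+\hat QB_{\omega,\zeta(\omega)}$ has a zero in $\mathbb D$. The control sensitivity at a plant $P^o+\Gamma$ is $\hat Q/(1+\hat Q\Gamma)$. Hence, on $\mathcal E$, the controller $\hat C$ stabilizes none of the plants $P^o+B_{\omega,\zeta(\omega)}$ with $\omega\in\Omega$.

Call $\omega\in\Omega$ *weak* if $\lambda(\omega)|\zeta(\omega)|^2\le(1-\eta)\Lambda$. By (5), the other frequencies in $[0,\pi]$, together with their mirror images, contribute to $\|Q\|^2$ at most
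$$
\eta^2+\frac{e^{2\eta}(1+2\eta)}{1-\eta}\,\kappa+o(1).
$$
For small $\eta$, this stays below $\|Q\|^2$ by a fixed amount. So the weak frequencies always have measure at least $c'$.

Passing to subsequences, we may assume that either $a/b\to0$ or $b=O(a)$. In the first case, which includes $r=\infty$, Proposition 2 gives $\mathbb P_0(\mathcal E)\to0$.

In the second case, condition on the internal random numbers of the method, which fixes $u_1$. Define weakness with $\lambda_1$ in place of $\lambda$. For a set of offsets of measure at least $c'$, the grid contains $m\ge c'n$ weak frequencies. Fix such an offset and keep these channels.

Let $\mathbb P_i$ be the law with the single resonance $\zeta(\omega_i)$ in channel $i$. Let $\mathbb P_i'$ be the same law, except that in the first experiment the amplitude is multiplied by $a/(a+b)$. We apply Proposition 3 to the amplitudes of $\mathbb P_i'$, with $\nu=t=1$. For an occupied channel, $\ln Z_{i,1}$ is $N(v,2v)$ with $v\le(1-\eta)a^2$. We can therefore take
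$$
\beta=e^{(1-\eta/2)a^2}=(\ln_{r-1}n)^{1-\eta/2}.
$$
Since $\Lambda=O(\ln_rn)$, we have $\beta\Lambda=o(\ln_{r-1}n)$, and hence $Z\to1$. As $m^{-1}\sum_iZ_{i,r}\ge1+\ln Z$, it follows that
$$
m^{-1}\sum_i\mathbb P_i'(\mathcal E)\ge\mathbb P_0(\mathcal E)-o(1).
$$

Under $\mathbb P_i'$, the variable $\ln(d\mathbb P_i/d\mathbb P_i')$ is $N(-v,2v)$ with $v\le(1-\eta)b^2$. Since $b\to\infty$,
$$
m^{-1}\sum_i\mathbb P_i(\mathcal E)\ge e^{-(1-\eta/2)b^2}(\mathbb P_0(\mathcal E)-o(1)).
$$
The term $o(1)$ is uniform, because the argument applies along every sequence of methods and offsets. Averaging over the offsets and the internal random numbers, and using (1), we obtain
$$
e^{-b^2}\ge c'e^{-(1-\eta/2)b^2}(\mathbb P_0(\mathcal E)-o(1)).
$$
Therefore $\mathbb P_0(\mathcal E)\to0$. ∎

## V. The cost of stability guarantees: controller of free order

### A. The energy threshold

Define the linear-quadratic trade-off curve
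$$
\mathcal J(\kappa)=\inf\{\|W(M-P^oQ)\|^2:\ Q\in H_2,\ \|Q\|^2\le\kappa\}.
$$
It is convex, and hence continuous for $\kappa>0$. In this section $\Lambda=\ln(1+a^2)+b^2$.

**Theorem 2.** Let Assumption 1 hold, let $1\le r\le\infty$ and $\gamma>0$, and let the energy be
$$
E=\kappa\,\sigma^2n\,\ln\frac{1+\ln_rn}{\delta},\qquad\kappa>0 .
$$

(i) There is a method with a randomized input, safe for large $n$, for which $J_{MR}(P,\hat C)\le\mathcal J(\kappa)+\gamma$ holds near $P^o$. Its controller has order at most $n+O(1)$.

(ii) Every sequence of safe methods, with LTI controllers of any order, satisfies
$$
\mathbb P_0\{J_{MR}(P^o,\hat C)\le\mathcal J(\kappa)-\gamma\}\to0. \qquad\square
$$

As an example, take $P^o=M=q^{-1}$, $W=1$ and $\delta=1/\ln n$. Then $\mathcal J(\kappa)=\max\{1-\sqrt\kappa,0\}^2$, and the ideal controller is the integrator $1/(1-q^{-1})$. To leading order:

- a guarantee for the integrator, from one experiment, costs $\sigma^2n\ln n$;
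- a guarantee with arbitrarily small $J_{MR}$, from one experiment, costs $2\sigma^2n\ln\ln n$;
- either guarantee, from a sequential experiment, costs $\sigma^2n\ln\ln n$.

In the second case, by Corollary 1, the data do not support any fixed $H_\infty$ bound on the model error.

Parts (i) of both theorems use the noise only through its variance and inequality (2). They therefore remain valid for independent sub-Gaussian noise with parameter $\sigma$, and in particular for independent zero-mean noise bounded by $\sigma$. Parts (ii) do use Gaussianity, and are not claimed for the uniform noise simulated in [7].

### B. The control law

Choose a polynomial $Q$ with $\|Q\|^2<\kappa$ and $\|W(M-P^oQ)\|^2<\mathcal J(\kappa)+\gamma/2$. Choose $F$, $\eta$ and $\ell$ as in Section IV-B, with the present $\Lambda$ in (8). Let $\bar P$ be a nominal FIR plant. Safety will hold for any fixed $\bar P$, and for the performance claim we take $\bar P=P^o$. Put
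$$
\Delta=F(P-\bar P),\qquad\hat\Delta=F(\hat P_0-\bar P)=\Delta+\xi .
$$
Let $G$ be the polynomial without zeros in $\mathbb D$ such that $G(0)>0$ and $|G|^2=1+|\hat\Delta|^2/\eta^2$ on the unit circle. The controller and its control sensitivity are
$$
\hat C=\frac{Q}{G-\bar PQ},\qquad Q_{P,\hat C}=\frac{Q}{G+Q(P-\bar P)}. \tag{9}
$$
The factor $1/G$ lowers the gain wherever the data suggest a mismatch. A false alarm thus costs a little performance, and it need not be resolved by further measurements.

The danger is that a true mismatch goes unnoticed. If there are few mismatched cells, a union bound over those cells alone controls this risk. If there are many, an accurate check of a small random set of cells will find one of them.

### C. The algorithm

We take the margin $\mu(v,x)=1-|F(x)||v-\bar P(x)|$. A cell is then bad if $|\Delta|\ge1$ at one of its points.

> **Algorithm 3** Design with a stability guarantee
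>
> 1. Set $L_1=a^2+b^2$. Select all exceptional cells, and select each regular cell independently with probability $1/L_1$.
> 2. In the first experiment, apply the main pulse, let the plant return to rest, and probe the selected cells at level $L_1$. If this probe would use more than half of the remaining budget, return $0$ instead.
> 3. Run Algorithm 1 on the retained cells.
> 4. Return the controller (9) if the screening passes, and $0$ otherwise.

### D. Proof of Theorem 2

*Part (i).* Proposition 1 applies for large $n$. Fix $P\in\mathcal S_n$, and let $N=2b^2L_1$.

Suppose first that there is a bad exceptional cell, or that there are more than $N$ bad cells. The probability that no bad cell is selected is at most $e^{-N/L_1}=\delta^2$. A selected bad cell is lost in the first probe with probability at most $\delta^2$. By Proposition 1(i), the method returns $0$ with probability at least $1-4\delta^2$.

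Otherwise there are at most $N$ bad cells, and all of them are regular. We have $Ne^{-\Lambda}\le2\Lambda^2\delta$ and $(1-\eta)^2\ell\ge(1+2\eta)\Lambda$. By Lemma 1(a), for large $n$, we have $|\xi|\le1-\eta$ on all bad cells except with probability at most
$$
Ne^{-(1+\eta)\Lambda}\le2\Lambda^2e^{-\eta\Lambda}\delta\le\delta .
$$
When this bound on $\xi$ holds, consider a point of the unit circle. If $|\Delta|<1$, then $|\Delta|<|G|$. If $|\Delta|\ge1$, then
$$
|\hat\Delta|\ge|\Delta|-1+\eta\ge\eta|\Delta|,
$$
and again $|\Delta|<|G|$. Since $|Q(P-\bar P)|\le|\Delta|$, Rouché's theorem shows that $Q_{P,\hat C}$ in (9) is stable. The method is therefore safe.

Now let $\bar P=P^o$ and $\|\Delta\|_\infty\le\rho\le1/4$, so that the plant is clear. The first probe has expected energy $O(n+\sqrt nL_1)=o(n\Lambda)$. By Markov's inequality and Proposition 1(ii), the controller (9) is returned with probability tending to one. Since $|G|\ge1$ on the circle, Jensen's formula gives
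$$
\|1-1/G\|^2\le2-2/G(0)\le2\ln G(0)=\langle\ln|G|^2\rangle\le\|\hat\Delta\|^2/\eta^2 .
$$
Here $\|\hat\Delta\|\le\rho+\|\xi\|$, and $\mathbb E\|\xi\|^2=n'/(n\ell)\to0$. By (9), $\|Q_{P,\hat C}-Q\|\le c(\rho+\|\xi\|)$. Taking $\rho$ small proves (i).

*Part (ii).* The controller may now depend on the data and vary arbitrarily fast with frequency. We first show that any controller with cost below $\mathcal J(\kappa)$ is destabilized by many weakly excited resonances.

Call $\zeta$ *fatal for $Q$ at $\omega$* if $1+Q(B_{\omega,\zeta}+\Gamma)$ has a zero in $\mathbb D$ for every polynomial $\Gamma$ with $|\Gamma|\le\rho$ on $\{x\in\mathbb D:|x-e^{j\omega}|\le1/n\}$.

**Lemma 2.** There are $\eta,\rho,R,c'>0$ such that the following holds for large $n$. Let $Q$ be stable, with $\|W(M-P^oQ)\|^2\le\mathcal J(\kappa)-\gamma$. Let $\phi\ge0$ be even, with $\langle\phi\rangle\le(1+2\eta)\kappa$. Then the pairs $(\omega,\zeta)\in I_n\times\{|\zeta|\le R\}$ for which $\zeta$ is fatal for $Q$ at $\omega$ and $\phi(\omega)|\zeta|^2\le1-\eta$ contain a set of measure at least $c'$.

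*Proof.* We use two classical facts [25, Ch. II].

- The nontangential maximal function of $T\in H_2$ has $L^2$ norm at most $c\|T\|$.
- The quotient of an $H_2$ function by a bounded outer function belongs to $H_2$ if its boundary values are in $L^2$.

Put $\phi'=e^{2\eta}(\phi+\eta)/(1-\eta)^3$. Then $\langle\phi'\rangle\le\kappa'$ for a number $\kappa'$ that tends to $\kappa$ as $\eta\to0$. Fix $\eta<1/2$ such that $\mathcal J(\kappa')>\mathcal J(\kappa)-\gamma$. Write $Q_\omega(s)=Q(e^{j\omega-s/n})$ and $T=WP^oQ$, and note that $\|T\|\le c$.

*Step 1: the set $V=\{\omega:|Q_\omega(\eta)|^2>\phi'(\omega)\}$ has measure at least $c'$.* Suppose that its measure tends to zero along a sequence with $n\to\infty$. Along a subsequence, $T(e^{-\eta/n}x)$ converges weakly to some $T_*\in H_2$, and $Q_\omega(\eta)\mathbf 1\{\omega\notin V\}$ converges weakly to some $Q_*\in L^2$. These limits satisfy
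$$
\|WM-T_*\|^2\le\mathcal J(\kappa)-\gamma,\qquad\|Q_*\|^2\le\kappa' .
$$
Since the measure of $V$ vanishes, $T_*=WP^oQ_*$ on the circle. The function $WP^o$ is a finite Blaschke product times a bounded outer function. The Blaschke product divides every $T$, and hence it divides $T_*$. By the second fact, $Q_*\in H_2$. This contradicts the choice of $\kappa'$.

*Step 2: a local bound.* The set $V$ is symmetric. Remove from $V\cap I_n$ small neighbourhoods of the zeros of $WP^o$ on the circle, and the set where the maximal function of $T$ is large. By the first fact, a set $V'$ of measure at least $c'$ remains on which, for a constant $H$,
$$
|Q_\omega(s)|\le H\qquad\text{for }|\arg s|<\pi/4,\ |s|<\sqrt n .
$$
For $\omega\in V'$, put $\zeta_0=-1/(Q_\omega(\eta)\hat w(\eta))$. Then
$$
|\zeta_0|\ge1/H,\qquad(\phi(\omega)+\eta)|\zeta_0|^2\le(1-\eta)^3 . \tag{10}
$$

*Step 3: for some $\rho>0$ and all large $n$, every $\zeta$ with $|\zeta-\zeta_0|\le\rho$ is fatal.* Otherwise there are counterexamples with $n\to\infty$ and $\rho\to0$. By Montel's theorem, a subsequence of the functions $Q_\omega$ converges locally uniformly on the sector to a bounded analytic function $Q_\infty$. By (10), $Q_\infty(\eta)\neq0$. By (4), the functions $1+Q(B_{\omega,\zeta}+\Gamma)$ converge on $|s-\eta|<\eta/2$ to
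$$
1-\frac{Q_\infty(s)\hat w(s)}{Q_\infty(\eta)\hat w(\eta)} .
$$
This function is analytic on the sector and vanishes at $s=\eta$. It tends to one as $s\to+\infty$, so it is not identically zero. Hurwitz's theorem then gives a zero for large $n$, which is a contradiction.

Finally, reduce $\rho$ so that $\rho\le\eta/H$. Then $|\zeta|\le(1+\eta)|\zeta_0|$, and (10) gives $\phi|\zeta|^2\le1-\eta$ and $|\zeta|\le R:=\eta^{-1/2}$. ∎

Let $\mathcal E$ be the event in Theorem 2(ii), and suppose that $\mathbb P_0(\mathcal E)\ge c'$ along a subsequence. On $\mathcal E$, by (5), Lemma 2 applies to $\hat Q=Q_{P^o,\hat C}$ and $\phi=\lambda/\Lambda$. Call the pairs it provides *exposed*.

Suppose that $\Lambda>a$ along a further subsequence, as is always the case for $r=\infty$. Then $\Lambda/b^2\to1$. Drawing $\zeta$ uniformly from $\{|\zeta|\le R\}$ contradicts Proposition 2.

We may therefore assume that $r$ is finite and $\Lambda\le a$. By (3), we can take $A$ so large that, within distance $1/n$ of any point $e^{j\omega_i}$ of a grid, all the other resonances together have modulus at most $\rho$. One fatal amplitude then makes the loop unstable, whatever the other amplitudes are. By Fubini's theorem, we can fix an offset for which the expected fraction of exposed pairs $(\omega_i,\zeta)$ under $\mathbb P_0$ is at least $c'$.

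Occupy the channels of this grid with $\nu=a^2/\Lambda^2$. Give each occupied channel one amplitude for all experiments, uniform on $\{|\zeta|\le R\}$. Since $\nu\Lambda=o(\ln_rn)$, Proposition 3 with $t=0$ and $\beta=1$ gives $Z\to1$.

Let $Z_i(\zeta)$ be the product in (7), for $t=r$, before averaging over $\zeta$. Under $\mathbb P_0$, its logarithm is $-\lambda(\omega_i)|\zeta|^2$ plus a martingale sum. By (5), the mean square of this sum, averaged over $i$, is $O(\Lambda)$. Also, $\mathbb P_0\{pZ_{i,r}>1\}\le p\to0$. Hence there is an event of $\mathbb P_0$-probability at least $c'$ on which $Z\ge1/2$ and a fraction at least $c'$ of the pairs $(\omega_i,\zeta)$ satisfy
$$
\zeta\text{ is fatal for }\hat Q\text{ at }\omega_i,\qquad Z_i(\zeta)\ge e^{-(1-\eta/2)\Lambda},\qquad pZ_{i,r}\le1 .
$$

The posterior probability that channel $i$ is occupied with a fatal amplitude is
$$
p_i=\frac{p\,\mathbb E_\zeta[Z_i(\zeta)\mathbf 1\{\zeta\text{ fatal}\}]}{1-p+pZ_{i,r}} .
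$$
On the event above, $\sum_ip_i\ge c'\nu e^{-(1-\eta/2)\Lambda}$. By posterior independence, the loop is unstable with posterior probability at least $1-\exp(-\sum_ip_i)$. Averaging (1) over the mixture, and using $e^{-\Lambda}=\delta/(1+a^2)$, we obtain
$$
\delta\ge c'\min\{1,\ \nu e^{-(1-\eta/2)\Lambda}\}\ge c'\min\{1,\ \delta\,\Lambda^{-2}e^{\eta\Lambda/2}\}.
$$
This is impossible, since $\delta\to0$ and $\Lambda\to\infty$. ∎

## VI. Conclusions

For FIR plants in Gaussian noise, we have found to leading order the input energy that a stability guarantee for an LTI controller requires. It is the product of the order covered by the guarantee, the noise-induced control variance, and a logarithmic factor that depends on the number of experiments and on whether the controller is prescribed. A direct method cannot remove the dependence on the order. It can, however, give a guarantee from data that do not bound the model error.

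The results are asymptotic and concern a neighbourhood of a fixed plant. Iterated logarithms grow slowly, so the terms that we have neglected will matter at practical values of $n$. Open questions include the best constants at finite $n$, the exact cost under amplitude constraints or noise with hard bounds, and the extension to unstable and multivariable plants.
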